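# A Complete Non-Termination Criterion and a Linear Derivation Bound for Binary CLP Rules over Finite Taylor Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payet and Mesnard gave a sufficient condition, generic in the constraint domain, for a recursive binary CLP rule to have a looping query. We study finite domains, where a terminating rule of arity $n$ could a priori run for exponentially many steps. We prove that this never happens over a *Taylor* domain, that is, a domain on the tractable side of the Bulatov–Zhuk dichotomy. If such a domain has $d$ elements and a single rule of arity $n$ admits a derivation of $\min\{24\,d\,2^d n,\ d^2n(n+1)\}$ steps, then its most general query loops. The bound comes from a new non-termination criterion, evaluated in the core of the domain. The criterion is correct over finite Taylor domains and becomes complete after linearly many unfoldings. It follows that, for every finite domain whose core has at least two elements, the longest derivation of a terminating rule has length $\Theta(n)$ if the domain is Taylor and $2^{\Theta(n)}$ otherwise.

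## 1 Introduction

Non-termination of logic programs is detected in two ways. Loop checkers watch a derivation until a goal recurs in some sense (Bol et al. 1991). Static analyses compute finitely many binary unfoldings of the program (Codish and Taboch 1999) and test each recursive one. Payet and Mesnard (2009) carried the static approach over to an arbitrary constraint domain. Their test requires the body of a rule to be more general than its head, except at neutral argument positions. They observed that it can fail when arguments interact, and that further unfolding may improve its precision. Two questions remain. Over which domains does a test of this kind detect every non-terminating rule? How far must the rule be unfolded?

For linear arithmetic, much has been learnt since. Termination of a loop given by non-strict linear inequalities is decidable over the reals and the rationals (Karimov et al. 2026), and so is boundedness of the runtime for a class of deterministic linear loops (Frohn et al. 2026).

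Over a finite domain with $d$ elements, decidability is not at issue, because a rule of arity $n$ has $d^n$ states. The issue is whether this exponential can be avoided. A rule is then a one-dimensional periodic constraint problem. Such problems are PSPACE-complete in general (Orlin 1981), and tractable classes were identified by Marathe et al. (1998) and Chen (2005). Over domains with few subpowers, chains of definable sets of states have polynomial length (Berman et al. 2010; Aichinger et al. 2014, Lemma 4.1), so a terminating rule stops in polynomially many steps. That argument already fails for Horn clauses (Example 5.7).

We show that the dividing line is the one that separates tractable from NP-complete constraint solving. Over every finite Taylor domain, a rule with no looping query stops within $O(n)$ steps, whatever the size of its constraint (Theorem 5.3). Over every other finite domain, such a rule can run for exponentially many steps (Theorem 5.5). These statements use no complexity assumption. To our knowledge, the literature contains no subexponential bound on this length that covers all Taylor domains.

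The proof builds on the algebraic theory of constraints. Absorption is due to Barto and Kozik (2012), and centres to Zhuk (2020). Our stable subalgebras are a variant of the chains of Zhuk (2020; 2024) and of the stable subalgebras of Brady (2022). Forks come from the Mal'tsev algorithm of Bulatov and Dalmau (2006). One of our conditions is Brady's weak consistency, which descends from the Prague instances of Barto and Kozik (2014) and guarantees a solution over domains of bounded width. The new steps are to combine weak consistency with forks over all Taylor domains, and to show that both conditions are reached at linear cost.

Section 2 fixes the notation and Section 3 states the criterion. Section 4 explains why it is correct. Section 5 establishes its completeness and derives the bounds. Detailed proofs are collected in the appendices.

*The results concern one recursive binary rule and the existence of some looping query. They do not bound the derivation of a particular query when other queries loop.*

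## 2 Preliminaries

We fix a finite signature containing $=$ and a structure $\mathcal D$ for it, with a finite domain $D$ of size $d$. A *constraint* is a finite conjunction of atomic propositions. A *rule of arity* $n\ge1$ has the form
$$r:=p(\tilde X)\leftarrow c\diamond p(\tilde Y),$$
where $\tilde X$ and $\tilde Y$ are disjoint sequences of $n$ distinct variables and $c$ is a satisfiable constraint, possibly with local variables.

A derivation step takes a fresh copy of $r$ and rewrites the query $\langle p(\tilde u)\mid e\rangle$ to $\langle p(\tilde Y)\mid \tilde X=\tilde u\wedge c\wedge e\rangle$, provided the new constraint is satisfiable. A query *loops* if it has an infinite derivation. The rule is *terminating* if no query loops. The *most general query* is $\langle p(\tilde X)\mid\mathit{true}\rangle$.

Let $R\subseteq D^n\times D^n$ be the set of values of $(\tilde X,\tilde Y)$ in the solutions of $c$. Its two projections are the *head set* $H$ and the *body set* $B$. A *walk of length $k$* is a sequence of states $x^0,\dots,x^k$ with $(x^t,x^{t+1})\in R$ for all $t<k$. After $k$ steps a derivation has accumulated $k$ chained copies of $c$. Hence a derivation of $k$ steps yields a walk of length $k$, and the converse holds for the most general query. As $D$ is finite, the following are equivalent:

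- some query loops;
- the most general query loops;
- $R$ has walks of every length;
- $R$ has a cycle.

The *core* of $\mathcal D$ is the substructure given by an endomorphism with smallest image. Every endomorphism of the core is an automorphism. A constraint is satisfiable in $\mathcal D$ exactly when it is satisfiable in the core, so the two structures have the same derivations. **From now on, $\mathcal D$ is a core.** This holds, for instance, when every element is named by a constant. Passing to the core does not increase $d$, so our bounds on derivations also apply to the original domain.

A *polymorphism* is a homomorphism $\gamma:\mathcal D^q\to\mathcal D$. Applied coordinatewise, it preserves every relation defined by an existentially quantified constraint. It is *idempotent* if $\gamma(x,\dots,x)=x$, and *cyclic* if $\gamma(x_1,\dots,x_q)=\gamma(x_2,\dots,x_q,x_1)$.

**Theorem 2.1** (Bulatov et al. 2005; Barto and Kozik 2012; see also Zhuk 2021, Section 4). *A finite core satisfies exactly one of the following.*

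- **(T)** *It has an idempotent cyclic polymorphism of every prime arity $q>d$.*
- **(N)** *There is a map from a subset of $D$ onto $\{0,1\}$ under which the preimage of every Boolean relation is definable by an existentially quantified constraint, with the elements of $D$ allowed as constants.*

A domain is *Taylor* if its core satisfies (T). Satisfiability of constraints is polynomial over a Taylor domain and NP-complete over any other finite domain (Bulatov 2017; Zhuk 2020).

**Example 2.2.** Horn clauses, two-literal clauses, linear equations modulo a fixed integer, and constraints on a finite interval that are closed under $\max$ all give Taylor domains. Disequality on three values does not.

For a binary relation $E$ and a set $U$, we write $U+E=\{y\mid (x,y)\in E\text{ for some }x\in U\}$. Relations are composed from left to right, so $U+EF=(U+E)+F$.

## 3 Loop Inference with Local Conditions

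The subsumption test infers a loop from $H\subseteq B$. We replace it by conditions that record only one or two argument values at a time.

### 3.1 Forks

Two tuples *agree before $i$* if they coincide at positions $1,\dots,i-1$.

**Definition 3.1 (Fork).** A pair $(b,b')$ is a *fork at $i$* of a set $M$ of tuples if there are $x,y\in M$ that agree before $i$ and satisfy $x_i=b$ and $y_i=b'$.

A subset of $D^n$ has at most $nd^2$ forks over all positions. The pair $(b,b)$ is a fork at $i$ exactly when $b$ occurs at position $i$.

**Definition 3.2 (More General up to Forks).** The body of $r$ is *more general up to forks* than its head if, for every $i$ and all $x\in H$ and $y\in B$ that agree before $i$, the pair $(x_i,y_i)$ is a fork of $B$ at $i$.

This condition clearly holds when $H\subseteq B$.

### 3.2 The Propagation Graph

Suppose that, at each position $i$, the sets $H$ and $B$ have the same projection $A_i$.

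**Definition 3.3 (Propagation Graph).** The vertices are the pairs $(i,U)$ with $\emptyset\ne U\subseteq A_i$. Let $V$ and $V'$ be variables of $\tilde X\cup\tilde Y$, at positions $i$ and $j$, and let $E$ be the projection of $R$ on $(V,V')$. For each $U$ there is an arc from $(i,U)$ to $(j,U+E)$. Its *weight* is $1$ if $V$ is in the head and $V'$ in the body, $-1$ in the opposite case, and $0$ otherwise.

Paths may repeat vertices, and the weight of a path is the sum of the weights of its arcs. An arc of weight $s$ from $(i,U)$ to $(j,U')$ expresses an implication. In every walk that is defined at times $t-1$, $t$ and $t+1$,
$$x^t_i\in U\ \Longrightarrow\ x^{t+s}_j\in U'. \tag{1}$$

### 3.3 The Criterion

**Definition 3.4 (Balanced).** A rule is *balanced* if:

- **(B1)** $H$ and $B$ have the same projection on each position;
- **(B2)** its body is more general up to forks than its head;
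- **(B3)** its propagation graph has no vertices $(i,U)$ and $(i,U')$ with $U\cap U'=\emptyset$ and a path of weight $0$ from each to the other.

**Theorem 3.5 (Correctness).** *Over a finite Taylor core, the most general query of a balanced rule loops.*

**Example 3.6.** Over $(\{0,1\};\le,0,1)$, consider
$$p(X_1,X_2)\leftarrow X_1\le X_2\wedge Y_1=X_2\wedge Y_2=X_1\diamond p(Y_1,Y_2).$$
Here $H=\{00,01,11\}$ and $B=\{00,10,11\}$. Neither set contains the other and the arguments interact, so the algorithm of Payet and Mesnard finds no loop.

The rule is nevertheless balanced. Condition (B1) is clear, and (B2) holds because every pair is a fork of $B$ at both positions. The states $00$ and $11$ are their own successors, so each arc from $(i,U)$ to $(j,U')$ has $U\subseteq U'$. This gives (B3).

## 4 Correctness of the Criterion

In this section $\mathcal D$ is a Taylor core. We build a long walk by narrowing the set of values of each variable, using two kinds of choices. Choices of the first kind can only clash in pairs, and (B3) lets us make all of them in advance. Choices of the second kind are made while the walk is built, and (B2) carries them from one step to the next.

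### 4.1 Absorption and Centres

Fix an odd prime $q=2k+1>d$. Among the idempotent cyclic polymorphisms of arity $q$, choose $\gamma$ so that $(D;\gamma)$ has as few $q$-ary term operations as possible.

An *algebra* is a nonempty finite algebra obtained from $(D;\gamma)$ by products, subalgebras and homomorphic images. Subalgebras are nonempty. A subalgebra of a product is *subdirect* if it projects onto every factor. Put
$$f(x,y,z)=\gamma(\underbrace{x,\dots,x}_k,\underbrace{y,\dots,y}_k,z).$$

A subalgebra $C$ *absorbs $X$ with a term $g$* if $g$ takes a value in $C$ whenever at most one of its arguments is outside $C$. We call $C$ *absorbing* if it absorbs $X$ with $f$. Images and preimages of absorbing subalgebras under surjective homomorphisms are absorbing. If $C$ is absorbing in $X$ and meets a subalgebra $Y$, then $C\cap Y$ is absorbing in $Y$.

The next lemma is due to Barto et al. (2021). We include its short proof.

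**Lemma 4.1.** *A subalgebra that absorbs an algebra with some binary or ternary term is absorbing.*

The *centre*, or left centre, of a relation $\rho\subseteq Y\times S$ is $\{y\in Y\mid \{y\}\times S\subseteq\rho\}$.

**Theorem 4.2** (Zhuk 2021, Section 6.4, with Lemma 3.4 and Corollary 6.11.1). *Let $Y$ and $S$ be finite idempotent algebras with a cyclic operation, and let $\rho$ be a subdirect subalgebra of $Y\times S$ with nonempty centre. If no proper subalgebra absorbs $S$ with a binary term, then the centre absorbs $Y$ with a ternary term.*

### 4.2 Stable Subalgebras

**Definition 4.3 (Stable).** An algebra is *solid* if it is simple, has at least two elements and has no proper absorbing subalgebra. A *step* in an algebra $X$ is one of the following:

- an *absorbing step*: an absorbing subalgebra of $X$, possibly $X$ itself;
- a *fibre step*: a set $h^{-1}(s)$, where $h$ is a homomorphism from $X$ onto a solid algebra.

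A *chain* in $X$ is a sequence $X=C_0\supseteq\dots\supseteq C_m$ in which each member is a step in the previous one. It is *trivial* if $m=0$. Its last member is said to be *stable* in $X$.

Fibres are subalgebras because $\gamma$ is idempotent. If an algebra has at least two elements and no proper absorbing subalgebra, then its quotient by a maximal congruence is solid.

Lemmas 4.4–4.6 are close to results of Zhuk (2020; 2024) and Brady (2022). We prove them because our definitions differ.

**Lemma 4.4 (Centre).** *Let $S$ be solid and let $\rho$ be a subdirect subalgebra of $Y\times S$ that is not the graph of a map $Y\to S$. Then the centre of $\rho$ is an absorbing subalgebra of $Y$, and it meets every stable subalgebra of $Y$.*

**Lemma 4.5 (Intersection).**

1. *If $C$ is stable in $X$ and $h$ is a homomorphism from $X$ onto a solid $S$, then $h(C)$ is $S$ or a singleton.*
2. *If $C$ and $G$ are stable in $X$ and meet, then $C\cap G$ is stable in $C$.*
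3. *Let $X$ be subdirect in $\prod_i X_i$, let $C_i$ be stable in $X_i$, and suppose $W=X\cap\prod_i C_i$ is nonempty. Then, for each $i$, $W$ is stable in $\{x\in X\mid x_i\in C_i\}$. In particular, for a homomorphism $h$ from $C_i$ onto a solid $S$, the set $\{h(x_i)\mid x\in W\}$ is $S$ or a singleton.*

Let $X$ be subdirect in $\prod_i X_i$. A *box* consists of one chain in each $X_i$. It is *met* if $X$ meets the product of the last members. An *obstruction* is a box that is not met, but becomes met when the last step of any one nontrivial chain is deleted. Every box that is not met can be shortened to an obstruction.

**Lemma 4.6 (Obstructions).** *If a chain of an obstruction ends with an absorbing step, then exactly two chains are nontrivial, and both end with absorbing steps.*

Obstructions made of fibre steps can involve many positions, as linear equations do. They are controlled by forks.

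**Lemma 4.7 (Transport of Forks).** *Let $X$ be subdirect in $\prod_j X_j$. Let $\{x_j\}$ be stable in $X_j$ for each $j<i$, let $C$ be stable in $X_i$, and let $h$ be a homomorphism from $C$ onto a solid $S$. Suppose that:*

- *$X$ has a fork $(b,b')\in C^2$ at $i$ with $h(b)\ne h(b')$;*
- *some tuple of $X$ begins with $x_1,\dots,x_{i-1}$ followed by an element of $C$.*

*Then, for every $s\in S$, some tuple of $X$ begins with $x_1,\dots,x_{i-1}$ followed by an element of $h^{-1}(s)$.*

### 4.3 Choice Trees

Let $r$ be balanced and fix $L\ge1$. We introduce a variable $v=(i,t)$, with algebra $A_v=A_i$, for each position $i$ and each time $0\le t\le L$. A copy of $R$ links times $t-1$ and $t$. By (B1), each copy is subdirect.

A *route* is a sequence of moves, each from a variable to a variable within one copy of $R$. We identify a route with the composition of the corresponding binary projections of $R$. The empty route is equality. A route from $v$ to $w$ is thus a subdirect subalgebra of $A_v\times A_w$. A route $E$ from $(i,t)$ to itself gives a path of weight $0$ from $(i,U)$ to $(i,U+E)$ in the propagation graph.

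**Definition 4.8 (Conflict).** A *flag* at $v$ is a pair $(C,C')$ with $C'$ stable in $A_v$ and $C$ absorbing in $C'$. Let $E$ be a route from $v$ to $w$. Flags $(C,C')$ at $v$ and $(G,G')$ at $w$ *conflict along $E$* if $E$ meets $C\times G'$ and $C'\times G$, but not $C\times G$.

**Definition 4.9 (Choice Tree).** A *choice tree* for $v$ has root $A_v$, and its leaves are singletons. Each inner node $C'$ has as children either all the fibres of one homomorphism from $C'$ onto a solid algebra, or a single proper absorbing subalgebra $C$. In the second case, $(C,C')$ is a *flag of the tree*.

**Proposition 4.10.** *The variables can be given choice trees so that no two of their flags, equal or distinct, conflict along any route.*

Theorem 3.5 follows by building a walk backwards from time $L$, using only leaves as values. By Lemma 4.6, an absorbing step never blocks the construction. By (B2) and Lemma 4.7, a state of $H$ made of leaves also lies in $B$, so it has a predecessor.

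## 5 Completeness and the Length of Derivations

### 5.1 Reaching a Balanced Rule

Let $M_k$ be the set of middle states of the walks of length $2k$. Let $R_k\subseteq R$ be the set of middle transitions of the walks of length $2k+1$. When it is nonempty, $R_k$ is the relation of a rule $r_k$, obtained by adding to $c$ a chain of $k$ copies of $c$ that ends in $\tilde X$ and another that starts from $\tilde Y$. Put
$$\beta(n,d)=\min\{24\,d\,2^d n,\ d^2n(n+1)\}.$$

**Theorem 5.1 (Completeness).** *For every rule of arity $n$ over a domain of size $d$, there is $k\le\beta(n,d)/2$ such that $M_k=\emptyset$ or $r_k$ is balanced. If the rule has a looping query, the second alternative holds.*

A failure of (B1) or (B2) causes a fork to disappear in the next unfolding. A failure of (B3) may take many unfoldings to have an effect. The next lemma shows that this number is proportional to the size of the strongly connected component involved. Every position of that component then loses a value, which pays for the delay.

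**Lemma 5.2.** *Consider a strongly connected directed graph with $N$ vertices and weights in $\{-1,0,1\}$. Suppose there are paths of weight $0$ from $u$ to $u'$ and from $u'$ to $u$. Then some path of weight $0$ from $u$ to $u'$ has all its prefix weights in $[-10N,10N]$.*

### 5.2 Deciding Non-Termination

**Theorem 5.3 (Linear Bound).** *Let $r$ be a rule of arity $n$ over a finite Taylor domain of size $d$. If some query has a derivation of at least $\beta(n,d)$ steps, then the most general query loops.*

To decide whether such a rule has a looping query, it therefore suffices to run the most general query for $\beta(n,d)$ steps. This amounts to one call to the solver on $\beta(n,d)$ copies of $c$. No polymorphism has to be known, and no subsumption test is needed.

Since the bound does not depend on $c$, it also applies to unfoldings of a program.

**Corollary 5.4.** *Let $P$ be a binary program over a finite Taylor domain of size $d$. Let $w$ be a nonempty sequence of clauses that leads from a predicate $p$ of arity $n$ back to $p$. If a derivation uses $w$ at least $\beta(n,d)$ times in succession, then the most general query for $p$ loops with respect to $P$.*

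### 5.3 Optimality

Let $\ell(n)$ be the greatest length of a derivation with respect to a terminating rule of arity $n$.

**Theorem 5.5 (Gap).** *Consider a domain of finite size $d$ whose core has at least two elements, and let $n>d$.*

1. *If the domain is Taylor, then $n-d\le\ell(n)<24\,d\,2^d n$.*
2. *Otherwise, $2^{n-d}-1\le\ell(n)<d^n$.*

The next two examples show that the linear bound comes neither from an early repetition of states nor from an early fixpoint.

**Example 5.6.** Over the integers modulo $30$, take $Y_1=X_1+1$ and $Y_i=X_i+X_{i-1}$ for $2\le i\le n$. Modulo each $q\in\{2,3,5\}$ this affine map is unipotent, so each cycle has length $q^j$ for some $j$. The $q^j$-th finite difference of the last argument is then $0$ modulo $q$, whereas its $n$-th difference is $1$. Hence $q^j>n$. So every cycle modulo $30$ is longer than $n^3$, and other moduli give arbitrarily large exponents.

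**Example 5.7.** Over Horn clauses, represent an $m$-bit number by its bits and their complements. The successor is computed by a monotone map $g$ on $\{0,1\}^{2m}$ that fixes the zero tuple. Take the Horn constraint $\tilde Y\ge g(\tilde X)$, and add a clause forbidding all $m$ bits of the number to be $1$ in $\tilde X$.

The zero tuple loops. The ground query that represents the number $0$ stops after exactly $2^m-1$ steps, so Theorem 5.3 cannot be extended to individual queries. Moreover, the representation of $2^{m-1}$ shows that $M_k\ne M_{k+1}$ for $k=2^{m-1}-1$.

## 6 Conclusion

We have given a non-termination criterion for a binary rule that is correct over every finite Taylor core and complete after linearly many unfoldings. It yields an operational description of the boundary in the dichotomy theorem for constraint solving. A finite domain with a nontrivial core is Taylor exactly when its terminating rules run in a number of steps linear in their arity.

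One of our two upper bounds is linear in $n$ and exponential in $d$, and the other is quadratic in both. We do not know whether a bound linear in $n$ and polynomial in $d$ holds.

## Appendix A – Proofs for Sections 4.1 and 4.2

### A.1 – Lemma 4.1

A binary term can be regarded as a ternary one, so let $C$ absorb $X$ with a ternary term $g$. The Boolean majority function of odd arity $q$ is a composition of ternary majorities. The same composition of copies of $g$ gives a term $t$ whose value is in $C$ whenever more than half of its arguments are.

Let $\gamma'$ be obtained by applying $\gamma$ to the $q$ cyclic shifts of $t$. It is cyclic and has the same property as $t$, so it preserves $\sigma=(C\times X)\cup(X\times C)$. By the choice of $\gamma$, the algebras $(D;\gamma')$ and $(D;\gamma)$ have the same $q$-ary term operations. Thus $\gamma$ is a term in $\gamma'$. This identity also holds in $X$, so $\gamma$ preserves $\sigma$.

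Suppose two of $x,y,z$ are in $C$. In the $q$-tuple that defines $f(x,y,z)$, the entries outside $C$ lie in an interval of length at most $k$. Pairing this tuple with its rotation by $k$ places gives $q$ elements of $\sigma$. As $\gamma$ is cyclic, we get $(f(x,y,z),f(x,y,z))\in\sigma$. Hence $f(x,y,z)\in C$. ∎

### A.2 – Lemma 4.4

By Lemma 4.1 and Theorem 4.2, a nonempty centre of a subdirect relation with second factor $S$ is absorbing. In particular, a subdirect subalgebra of $S\times S$ with nonempty centre equals $S\times S$. We view relations as bipartite graphs.

*Claim.* If $\tau$ is subdirect in $Y'\times S$ and any two elements of $S$ have a common neighbour, then the centre of $\tau$ is nonempty.

Otherwise, take a smallest set $\{s_1,\dots,s_m\}\subseteq S$ with no common neighbour. Then $m\ge3$. Let $\delta$ be the set of pairs $(x,y)$ such that $x,y,s_3,\dots,s_m$ have a common neighbour. By idempotence, $\delta$ is closed under $\gamma$. By minimality of $m$, it contains $\{s_3\}\times S$ and $S\times\{s_3\}$. Hence $\delta=S\times S$, which contradicts $(s_1,s_2)\notin\delta$.

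*The centre $Z$ of $\rho$ is nonempty.* The subalgebra $\sigma=\rho^{-1}\rho$ of $S\times S$ is reflexive and symmetric, and it is not equality. Its transitive closure is a congruence of the simple algebra $S$. So $\sigma^{2^j}=S\times S$ for some $j$.

If a reflexive symmetric subalgebra $\tau$ satisfies $\tau\tau=S\times S$, the claim gives it a nonempty centre, so $\tau=S\times S$. Descending on $j$, we obtain $\sigma=S\times S$. The claim applied to $\rho$ now gives $Z\ne\emptyset$, and $Z$ is absorbing.

*$Z$ meets every stable subalgebra.* It suffices to show that if a subalgebra $Y'$ of $Y$ contains some $z\in Z$, then every step $C$ in $Y'$ meets $Z$.

Suppose $C$ is a fibre of $h$. The absorbing subalgebra $Z\cap Y'$ of $Y'$ is mapped onto the solid algebra $h(Y')$, so it meets $C$.

Suppose $C$ is absorbing. Then $\rho_C=\rho\cap(C\times S)$ is absorbing in $\rho\cap(Y'\times S)$. The latter projects onto $S$, hence so does $\rho_C$. Take $(y,s),(y',s')\in\rho_C$ with $s\ne s'$. In the sequence
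$$s,\quad f(s,s,s'),\quad f(s,s',s'),\quad s',$$
consecutive terms have the common neighbours $f(y,y,z)$, $f(y,z,y')$ and $f(z,y',y')$, all of which lie in $C$. So $\rho_C$ is not the graph of a map. By the first part of the proof, its centre $C\cap Z$ is nonempty. ∎

### A.3 – Lemma 4.5

(1) We follow a chain that ends in $C$. Suppose $h(C_j)=S$. If $C_{j+1}$ is absorbing in $C_j$, its image is absorbing in $S$, and so equals $S$.

Otherwise $C_{j+1}$ is a fibre of some $h':C_j\to S'$. The image of $C_j$ under $(h,h')$ is subdirect in $S\times S'$. By Lemma 4.4 and the solidity of $S$, this image is either the graph of a bijection or the whole product. Accordingly, $h(C_{j+1})$ is a singleton or $S$.

(2) Suppose first that $C$ and $G$ are steps in $X$. If $G$ is absorbing, then $C\cap G$ is absorbing in $C$. If $G$ is a fibre of $h$, then by (1) either $C\cap G=C$ or $C\cap G$ is a fibre step in $C$. So $C\cap G$ is a step in $C$, and by symmetry in $G$.

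In general, take chains $(C_i)$ and $(G_j)$ that end in $C$ and $G$. By induction on $i+j$, both $C_{i+1}\cap G_j$ and $C_i\cap G_{j+1}$ are steps in $C_i\cap G_j$. Hence the sets $C\cap G_j$ form a chain in $C$.

(3) Preimages of steps under surjective homomorphisms are steps. So each $Y_i=\{x\in X\mid x_i\in C_i\}$ is stable in $X$. By (2), their intersection $W$ is stable in $X$, and then also in each $Y_i$. As $Y_i$ projects onto $C_i$, the last assertion follows from (1). ∎

### A.4 – Lemma 4.6

At least two chains are nontrivial, since $X$ is subdirect. Let chain $i$ end with an absorbing step $C_i$. Suppose that chain $j$ ends with a fibre $h^{-1}(s)$ of a homomorphism onto $S$.

Delete both of these last steps, and let $W$ be the set of tuples of $X$ in the resulting box. By the definition of an obstruction, the image of $W$ under $x\mapsto h(x_j)$ contains $s$. By Lemma 4.5(3), this image is $S$ or $\{s\}$. The set $\{x\in W\mid x_i\in C_i\}$ is nonempty and absorbing in $W$, so it has the same image. Then the original box is met, a contradiction.

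Hence every nontrivial chain ends with an absorbing step. Suppose there are three such chains. Choose $x,y,z\in X$ that lie in the box after deleting the last step of the first, second and third of them respectively. Then $f(x,y,z)$ lies in the original box, again a contradiction. ∎

### A.5 – Lemma 4.7

Let $Y=\{y\in X\mid y_i\in C\}$ and
$$\rho=\{(y,h(y'_i))\mid y,y'\in Y\text{ agree before }i\}.$$
This is a subdirect subalgebra of $Y\times S$. Because of the fork $(b,b')$, it is not the graph of a map.

By Lemma 4.5(3), the tuples of $Y$ that begin with $x_1,\dots,x_{i-1}$ form a stable subalgebra of $Y$. By Lemma 4.4, one of them lies in the centre of $\rho$. This is the required conclusion. ∎

## Appendix B – Proofs of Proposition 4.10 and Theorem 3.5

### B.1 – Proposition 4.10

Let $(K,K')$ be a flag at $u$, let $E$ be a route from $u$ to $v$, and let $C'$ be stable in $A_v$. We say that $(K,K')$ *forces* $(C,C')$ *along* $E$ if
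$$K'+E\supseteq C'\qquad\text{and}\qquad C=(K+E)\cap C'\ne\emptyset.$$
In that case $(C,C')$ is a flag. Indeed, $E\cap(K\times C')$ is absorbing in $E\cap(K'\times C')$, and these sets project onto $C$ and $C'$.

**Lemma B.1.** *If $(K,K')$ forces $(C,C')$ along $E$, and $(C,C')$ conflicts with $(G,G')$ along $F$, then $(K,K')$ conflicts with $(G,G')$ along $EF$.*

*Proof.* The algebra $X=\{(x,y,z)\mid (x,y)\in E,\ (y,z)\in F\}$ is subdirect. It meets $K'\times C'\times G$ and $K\times C'\times G'$, but not $K\times C'\times G$.

Take a box whose three chains end with $K'\supseteq K$, with $C'$, and with $G'\supseteq G$. Shorten it to an obstruction. By the previous paragraph, the first and third chains are not shortened. By Lemma 4.6, the second chain becomes trivial. This is the required conflict. ∎

We now grow the trees from their roots, keeping their flags free of conflicts. Let $C'$ be a current leaf of the tree of $v$, with $|C'|>1$. We show that it can be expanded. Children are smaller than their parent, so the process ends.

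**Case 1: for some solid $S$, there is a subdirect subalgebra $\rho\ne C'\times S$ of $C'\times S$.**

If $\rho$ is the graph of a map, we give $C'$ its fibres as children. This creates no flag.

Otherwise the centre $Z$ of $\rho$ is a proper absorbing subalgebra of $C'$ by Lemma 4.4, and we take it as the child. We show that $(Z,C')$ conflicts with no flag at all. Let $E$ be a route from $v$ to $w$ that meets $C'\times G$, where $G$ is stable in $A_w$. Put $Y=E\cap(C'\times A_w)$. The subdirect relation
$$\{((x,y),s)\in Y\times S\mid (x,s)\in\rho\}$$
has the nonempty centre $E\cap(Z\times A_w)$. By Lemma 4.5(3), $E\cap(C'\times G)$ is stable in $Y$. By Lemma 4.4 the two sets meet, so $E$ meets $Z\times G$.

**Case 2: Case 1 fails, and for some current node $K$ and some route $E$ from its variable to $v$, the set $C=(K+E)\cap C'$ is neither empty nor $C'$.**

Keeping $E$ fixed, choose such a node $K$ of least depth. It is not a root, since $E$ is subdirect. Its parent $K'$ satisfies $K'+E\supseteq C'$.

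Suppose $K=h^{-1}(s)$ for a homomorphism $h$ from $K'$ onto a solid $S$. Consider
$$\rho=\{(y,h(x))\mid (x,y)\in E\cap(K'\times C')\}.$$
It projects onto $C'$. Its second projection contains $s$ and some other element, so it is $S$ by Lemma 4.5(3). Also $\rho\ne C'\times S$, because $C\ne C'$. This contradicts the failure of Case 1.

So $(K,K')$ is an existing flag, and it forces $(C,C')$ along $E$. We take $C$ as the child of $C'$. By Lemma B.1, the new flag conflicts with no existing flag. If it conflicted with itself, Lemma B.1 would make it conflict with $(K,K')$, which we have just excluded.

**Case 3: Cases 1 and 2 fail.**

For every current node $G$ and every route $E$ from its variable to $v$, we now have
$$(G+E)\cap C'\ne\emptyset\ \Longrightarrow\ G+E\supseteq C'. \tag{2}$$
Hence no flag $(C,C')$ conflicts with an existing flag. It remains to find a proper absorbing subalgebra $C$ such that $(C,C')$ does not conflict with itself. Suppose there is none.

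As Case 1 fails, $C'$ has no solid quotient, so it has a proper absorbing subalgebra $C_0$. We construct routes $E_0,E_1,\dots$ from $v$ to $v$. Writing $U_j=C_0+E_j$ and $C_j=U_j\cap C'$, we maintain that $C_j\ne C'$ and that $(C_0,C')$ forces $(C_j,C')$ along $E_j$. Let $E_0$ be the empty route.

Given $E_j$, choose a route $F_j$ along which $(C_j,C')$ conflicts with itself, and set $E_{j+1}=E_jF_j$. By Lemma B.1,
$$(C_0,C')\text{ conflicts with }(C_j,C')\text{ along }E_{j+1}. \tag{3}$$
So $C_{j+1}$ is nonempty and disjoint from $C_j$. Applying (2) with $G=C'$ gives $C'+E_{j+1}\supseteq C'$. The invariant is therefore preserved.

Now reverse (3) and apply Lemma B.1 to the forcing along $E_j$. It follows that $(C_0,C')$ conflicts with itself along $E_jE_{j+1}^{-1}$. In particular, $U_j\cap U_{j+1}=\emptyset$.

As $A_v$ is finite, $U_j=U_{j'}$ for some $j<j'$. Then
$$U_j+F_j=U_{j+1}\qquad\text{and}\qquad U_{j+1}+F_{j+1}\cdots F_{j'-1}=U_j.$$
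Both routes give paths of weight $0$. This contradicts (B3). ∎

### B.2 – Theorem 3.5

Fix $L\ge1$ and take the trees of Proposition 4.10. Every branch is a chain. Call $x$ a *leaf state at time $t$* if each $\{x_i\}$ is a leaf of the tree of $(i,t)$.

*Fact 1. Choose a node for each variable of one copy of $R$, so that $R$ meets their product. If a chosen node $C'$ has an absorbing child $C$, then $R$ still meets the product after $C'$ is replaced by $C$.*

Otherwise, shorten the resulting box of branches to an obstruction. It retains the step from $C'$ to $C$. By Lemma 4.6, $(C,C')$ conflicts with a flag of another tree along a binary projection of $R$. This contradicts the choice of the trees.

When the children of a node are fibres, they cover it, so one of them can replace it. Together with Fact 1, this shows that any choice of nodes met by $R$ can be refined to a choice of leaves met by $R$.

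*Fact 2. If $x\in H$ is a leaf state at a time $t\ge1$, then $x\in B$.*

We prove that, for each $i$ and each node $C$ on the branch to $\{x_i\}$, some $y\in B$ agrees with $x$ before $i$ and has $y_i\in C$. We use induction on $i$ and then along the branch. At the root, the statement follows from the previous position, or from $B\ne\emptyset$ when $i=1$.

Let $y$ be a witness for the parent $C'$ of $C$. If $C$ is an absorbing child, apply Fact 1 to the copy of $R$ between times $t-1$ and $t$. Choose the leaves $\{x_j\}$ for the variables $(j,t)$ with $j<i$, the node $C'$ for $(i,t)$, and roots elsewhere.

Otherwise $C$ is the fibre containing $x_i$ of a homomorphism $h$ from $C'$ onto a solid algebra. If $h(y_i)=h(x_i)$, then $y$ is a witness for $C$. If not, (B2) says that $(x_i,y_i)$ is a fork of $B$ at $i$. Lemma 4.7, applied to $B$ and $C'$, then provides a witness. This proves Fact 2.

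Refining the roots in the last copy of $R$ gives leaf states with $(x^{L-1},x^L)\in R$. Suppose a leaf state $x^t\in H$ has been built, with $t\ge1$. By Fact 2, it lies in $B$. We can therefore refine the roots at time $t-1$ to a leaf state $x^{t-1}$ with $(x^{t-1},x^t)\in R$, and again $x^{t-1}\in H$.

This yields a walk of length $L$. Since $L$ is arbitrary, the most general query loops. ∎

## Appendix C – Proofs for Section 5

### C.1 – Lemma 5.2

If no cycle has negative weight, every path has weight greater than $-N$. Apply this to the prefixes and suffixes of a path of weight $0$: all its prefix weights lie in $[-N,N]$. The case with no cycle of positive weight is symmetric. So assume there are simple cycles of both signs.

Call a closed path at $u$ *small* if its prefix weights lie in $[-5N,5N]$. There is a small closed path of positive weight. To build it, reach a positive simple cycle by a simple path, go round the cycle until the full turns first total more than $2N$, and return by a simple path. Likewise there is a small closed path of negative weight. A submonoid of $\mathbb Z$ with elements of both signs is a group. So the sums of weights of small closed paths form a group $\Gamma$.

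For each vertex $v$, fix simple paths $\alpha_v$ from $u$ to $v$ and $\omega_v$ from $v$ to $u$. The closed paths $\alpha_v\omega_v$ are small, and so are the closed paths $\alpha_v\,e\,\omega_{v'}$ for arcs $e$ from $v$ to $v'$. By telescoping, the weight of every closed path at $u$ lies in $\Gamma$.

Let $w$ be the weight of $\alpha_{u'}$, so that $|w|<N$. There is a return path of weight $0$, hence $w\in\Gamma$. Choose small closed paths whose weights sum to $-w$, and order them as follows. When the running sum is positive, take a path of negative weight if one remains. When it is not positive, take a path of positive weight if one remains. Once no such path remains, the running sum moves monotonically to $-w$.

The running sum thus stays in $[-5N,5N]$. The concatenation of these closed paths, followed by $\alpha_{u'}$, is the required path. ∎

### C.2 – Theorem 5.1

Let $H_k$ and $B_k$ be the two projections of $R_k$. Then
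$$M_{k+1}\subseteq H_k\cap B_k\qquad\text{and}\qquad H_k\cup B_k\subseteq M_k. \tag{4}$$

Suppose $M_k\ne\emptyset$ and $M_{k+1}$ has the same forks as $M_k$. Then $R_k\ne\emptyset$. By (4), the forks $(b,b)$ give (B1) for $r_k$. If $x\in H_k$ and $y\in B_k$ agree before $i$, then $(x_i,y_i)$ is a fork of $M_k$, hence of $M_{k+1}$, hence of $B_k$. So (B2) holds too.

**The linear bound.** Start with $k=0$. While $M_k\ne\emptyset$ and $R_k$ is not the relation of a balanced rule, make one of two moves.

*First move.* If $M_{k+1}$ has fewer forks than $M_k$, increase $k$ by $1$.

*Second move.* Otherwise, (B3) fails for $r_k$ at some vertices $(i,U)$ and $(i,U')$. Let their strongly connected component have $N$ vertices, and let $J$ be the set of positions that occur in it. Then $N\le2^d|J|$. Increase $k$ by $11N$.

We show that the second move removes a value at every position of $J$. Consider a walk of $R_k$ defined on $[t-10N-1,\ t+10N+1]$. By Lemma 5.2 and (1), $x^t_i\in U$ implies $x^t_i\in U'$. As these sets are disjoint, $x^t_i\notin U$.

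Every vertex $(j,V)$ of the component has a path of length less than $N$ to $(i,U)$. By (1) again, every walk of $R_k$ defined on $[-11N,11N]$ has $x^0_j\notin V$. Each state of $M_{k+11N}$ is the middle of such a walk. So the values in $V$, which occur at position $j$ in $M_k$, do not occur there in $M_{k+11N}$.

There are at most $nd^2$ first moves. The second moves increase $k$ by at most $11\cdot2^d$ per value removed, and at most $nd$ values can be removed. The process therefore stops with
$$k\le nd^2+11\,nd\,2^d\le12\,nd\,2^d.$$

**The quadratic bound.** Suppose $M_k\ne\emptyset$, and that $M_{k+1}$ has the same forks as $M_k$ and the same projection $P_{ij}$ on every pair of positions. Here $P_{ii}$ is equality on $A_i$. By (4), the $P_{ij}$ are also the binary projections of $H_k$ and of $B_k$.

We claim that the composed relation along any path of weight $0$ from position $i$ to position $j$ contains $P_{ij}$. We use induction on the length of the path.

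- The claim is clear for the empty path and for a single arc.
- It is preserved under concatenation, since $P_{ij}\subseteq P_{il}P_{lj}$.
- Any other path consists of an arc of weight $\pm1$, a path of weight $0$ from some position $l$ to some position $m$, and an arc of weight $\mp1$. Suppose the first weight is $1$, the other case being symmetric. A pair of $P_{ij}$ has the form $(x_i,x_j)$ for some $(x,y)\in R_k$. Since $(y_l,y_m)\in P_{lm}$, the values $x_i,y_l,y_m,x_j$ witness the claim.

Taking $i=j$, a path of weight $0$ from $(i,U)$ to $(i,U')$ gives $U\subseteq U'$. So (B3) holds and $r_k$ is balanced.

Now count the forks of $M_k$ together with the elements of its projections on the pairs $i<j$. This count is at most $nd^2+\binom n2d^2=d^2n(n+1)/2$. It decreases strictly with $k$ until $M_k=\emptyset$ or $r_k$ is balanced.

Finally, if the rule has a looping query, no $M_k$ is empty. ∎

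### C.3 – Theorem 5.3 and Corollary 5.4

We pass to the core, which does not increase $\beta(n,d)$. A walk of length $\beta(n,d)$ shows that $M_k\ne\emptyset$ for all $k\le\beta(n,d)/2$. By Theorem 5.1, some $r_k$ is balanced. By Theorem 3.5, $R_k$ has a cycle. As $R_k\subseteq R$, the most general query loops.

For the corollary, unfold $w$ into a single rule of arity $n$ and apply the theorem. ∎

### C.4 – Theorem 5.5

The upper bounds follow from Theorem 5.3 and from the number of states. For the lower bounds we may work in the core, since a smaller $d$ only strengthens them. Write $D=\{b_1,\dots,b_d\}$, with $d\ge2$.

We first show that the elements of $D$ may be used as constants at the cost of $d$ further arguments. Let $\theta(Z_1,\dots,Z_d)$ be the constraint that lists all the relation and function tables of $\mathcal D$, with $Z_i$ in place of $b_i$. Its solutions correspond to the endomorphisms of $\mathcal D$, which are automorphisms.

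Given a rule with constants, add $Z_1,\dots,Z_d$ as arguments that are passed on unchanged, conjoin $\theta$, and replace each $b_i$ by $Z_i$. The walks of the new rule are the automorphic images of the old walks extended by $(b_1,\dots,b_d)$. So the two rules have walks of the same lengths.

Put $m=n-d$. The rule
$$p(X_1,\dots,X_m)\leftarrow X_1=b_1\wedge Y_m=b_2\wedge\bigwedge_{i<m}Y_i=X_{i+1}\diamond p(Y_1,\dots,Y_m)$$
is terminating, and its longest walk has length $m$. This proves the first lower bound.

If the domain is not Taylor, alternative (N) of Theorem 2.1 holds. Apply it to the successor relation on $m$-bit numbers, in which $2^m-1$ has no successor. The preimage is the relation of a terminating rule with constants, and its longest walk has length $2^m-1$. This proves the second lower bound. ∎
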